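# Deceptive updating on an expected value: an exact criterion, and a threshold for the uniform prior

Claude

*Autonomous unpublished manuscript*

**Abstract** An updating method is deceptive if some event loses probability whenever the method changes the prior at all. Gaifman and Vasudevan gave one necessary and one sufficient condition for minimum-information (infomin) updating of the uniform prior, on the expected value of a random variable, to be deceptive. We replace these by a single necessary and sufficient condition, valid for every strictly positive prior on a finite space. We then determine, for the uniform prior, when deceptiveness is typical. Draw a random variable uniformly from the integer-valued variables on $n$ atoms that have mean zero and absolute value at most $M$. For fixed $\delta>0$, with probability tending to 1, the updating is deceptive if $M\le 2^n n^{-7/8-\delta}$ and is not deceptive if $M\ge 2^n n^{-7/8+\delta}$. Neither of the earlier conditions locates this threshold. For a fair $n$-sided die, the number of events that always lose probability is $2^n n^{-15/8+o(1)}$. We also refute a strengthening of the sufficient condition that Gaifman and Vasudevan proposed for investigation.

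**Keywords** Deceptive updating · Maximum entropy · Expected-value constraints · Thresholds · Persistence exponents

## 1 Introduction

Consider an agent whose prior $Pr$ is a strictly positive probability on a finite set $\Omega$. She is about to learn the expected value $\lambda$ of a non-constant random variable $X$. The possible reports fill the interval $[x_-,x_+]$ between the least and the greatest value of $X$. If she updates by infomin, she adopts the probability $Pr_\lambda$ that has least Kullback–Leibler divergence relative to $Pr$, among those giving $X$ the expectation $\lambda$. For $x_-<\lambda<x_+$, this is

$$Pr_\lambda(\omega)=\frac{Pr(\omega)e^{\beta X(\omega)}}{E(e^{\beta X})},\tag{1.1}$$

where $E$ is expectation under the prior. The map $\lambda\mapsto\beta$ is an increasing bijection onto the real line, and $Pr_\lambda=Pr$ exactly when $\beta=0$. At the two endpoints, $Pr_\lambda=Pr(\,\cdot\mid X=\lambda)$.

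Friedman and Shimony (1971) and Shimony (1973) objected that such updating cannot, in general, be recovered from a higher order probability. For conditional-probability constraints, van Fraassen (1981) and Seidenfeld (1987) found a more elementary defect: the agent knows beforehand in which direction a certain probability will move. Gaifman and Vasudevan (2012) isolated this defect and argued that it amounts to incoherence. The terminology below is theirs.

**Definition 1.1** An event $A$ is *always decreasing* if $Pr_\lambda(A)<Pr(A)$ whenever $Pr_\lambda\ne Pr$. The updating is *deceptive* if some event is always decreasing.

A non-empty event $A$ is a *mean event* if $E(X\mid A)=E(X)$. It is an *interval event* if it has the form $\{a\le X\le b\}$, and it is *non-trivial* if $A\neq\Omega$.

**Theorem 1.1** (Gaifman and Vasudevan 2012, Theorems 6.2 and 6.3) *Under the uniform prior, every always decreasing event is a non-trivial mean event, and every non-trivial mean interval event is always decreasing.*

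They left open how to close the gap between these conditions and how to treat other priors. They also asked whether "interval" can be weakened to "interior". Later discussions, such as Vasudevan (2020) and Yu (2025), concern the interpretation of the objections to infomin. We know of no subsequent improvement of Theorem 1.1.

Section 2 settles the three questions. It gives an exact criterion for every strictly positive prior, and a counterexample to the proposed weakening.

A criterion for individual events does not tell us how often a random variable has an event meeting it. Our main result, in Sect. 3, answers this for the uniform prior. Among integer-valued variables on $n$ atoms with mean zero and bound $M$, deceptiveness passes from typical to exceptional at $M=2^n n^{-7/8+o(1)}$. The sufficient condition of Theorem 1.1 typically fails already at $M=n^5$, while the necessary condition typically continues to hold beyond the threshold. Section 4 counts the always decreasing events of a fair die, up to a factor $n^{o(1)}$.

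The last two results are proved in the appendices. They rest on a connection with the probability that a random polynomial has no real zeros. Dembo et al. (2002) reduced that probability to an exponent attached to a Gaussian process. The exponent was computed by Poplavskyi and Schehr (2018) and by FitzGerald et al. (2022), and we take its value from the latter.

## 2 Always decreasing events under an arbitrary prior

Fix an event $A$. For each value $x$ of $X$, put

$$w(x)=Pr(A)Pr(X=x)-Pr(A\cap\{X=x\}),$$

and let

$$F(\beta)=\sum_x w(x)e^{\beta x}.$$

By (1.1), $Pr(A)-Pr_\lambda(A)=F(\beta)/E(e^{\beta X})$. Taking the endpoints into account, $A$ is always decreasing if and only if

$$w(x_-)>0,\qquad w(x_+)>0,\qquad F(\beta)>0\ \text{ for all }\beta\ne0.\tag{2.1}$$

Note also that, for non-empty $A$,

$$F^{(j)}(0)=Pr(A)\,[E(X^j)-E(X^j\mid A)].\tag{2.2}$$

We widen each of the two notions in Theorem 1.1.

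**Definition 2.1** A non-empty event $A$ is a *mean event of order $k$* if $E(X^j\mid A)=E(X^j)$ for $1\le j\le 2k-1$.

Let $\sigma\geq0$, and imagine an instrument that displays $X+\sigma G$, where $G$ is an independent standard normal variable. Its possible *readings* are the values of $X$ if $\sigma=0$, and all real numbers otherwise. A reading $y$ *favors* $A$ if $Pr(A\mid X+\sigma G=y)>Pr(A)$. For $\sigma>0$, the conditional probability is given by Bayes's formula for densities.

**Definition 2.2** $A$ is a *$k$-interval event at noise level $\sigma$* if:

(i) $Pr(A\mid X=x)<Pr(A)$ for $x=x_-$ and $x=x_+$;

(ii) the readings that favor $A$ form a union of at most $k$ intervals of the ordered set of readings.

A non-trivial mean interval event contains no atom at which $X$ is extreme. It therefore satisfies both definitions with $k=1$ and $\sigma=0$. Allowing the other values of $k$ and $\sigma$ turns the sufficient condition into a characterization.

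**Theorem 2.1** *Let the prior be strictly positive and $X$ non-constant. An event is always decreasing if and only if, for some $k\ge1$ and $\sigma\ge0$, it is both a mean event of order $k$ and a $k$-interval event at noise level $\sigma$.*

*If $A$ is always decreasing, one may take $2k$ to be the least $j$ with $E(X^j\mid A)\ne E(X^j)$, and $\sigma$ to be any sufficiently large number.*

The sufficiency argument is the sign-change method of Karlin and Novikoff (1963). The converse uses smoothing to remove superfluous sign changes, an idea going back to Fekete and Pólya (1912). Mu et al. (2024) make a related use of independent noise in comparing moment generating functions.

*Proof* Let $\nu$ be the convolution of the signed measure $w$ with the distribution of $\sigma G$. Its density, or its mass if $\sigma=0$, is negative exactly at the readings that favor $A$. Moreover,

$$\int e^{\beta y}\,d\nu(y)=e^{\sigma^2\beta^2/2}F(\beta).$$

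Suppose that both conditions hold. Then $w$, and hence $\nu$, integrates every polynomial of degree below $2k$ to zero. By (i), $\nu\neq0$ and the set of favoring readings is bounded. That set is non-empty because $\nu$ has total mass zero.

By (ii), there are nodes $a_1<b_1\le a_2<\dots\le a_l<b_l$, with $1\le l\le k$, such that the favoring readings are those in $\bigcup_i(a_i,b_i)$. If $\sigma=0$, choose nodes that are not values of $X$. Put $\Pi(y)=\prod_i(y-a_i)(y-b_i)$. Then $\Pi\,d\nu$ is a non-zero, non-negative measure.

For $\beta\ne0$, let $Q$ be the polynomial of degree below $2l$ that interpolates $e^{\beta y}$ at the nodes, counted with multiplicity. The interpolation remainder is

$$e^{\beta y}-Q(y)=\frac{\beta^{2l}e^{\beta\xi(y)}}{(2l)!}\,\Pi(y)$$

for some real $\xi(y)$. Integration against $\nu$ gives $F(\beta)>0$. So (2.1) holds.

Conversely, assume (2.1). Condition (i) is immediate. The analytic function $F$ vanishes at 0 and is positive elsewhere, so its zero has some even order $2k$. By (2.2), $A$ is a mean event of order $k$.

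For $\sigma>0$, the density of $\nu$ at $y=\sigma^2\beta$ has the sign of

$$F_\sigma(\beta)=\sum_x w(x)e^{-x^2/(2\sigma^2)}e^{\beta x}.$$

Since $w(x_\pm)>0$, there is an $R$ such that $F_\sigma(\beta)>0$ for all $|\beta|\ge R$ and $\sigma\ge1$. Choose $\eta>0$ with $F^{(2k)}>0$ on $[-\eta,\eta]$. As $\sigma\to\infty$, $F_\sigma$ and its derivatives converge locally uniformly to $F$ and its derivatives. Thus, for large $\sigma$, we have $F_\sigma>0$ outside $(-\eta,\eta)$ and $F_\sigma^{(2k)}>0$ inside it.

By Rolle's theorem, $F_\sigma$ has at most $2k$ real zeros, counted with multiplicity. Each interval on which it is negative has two zeros as endpoints, and an endpoint shared by two such intervals is a multiple zero. So there are at most $k$ of them. ∎

For example, take a fair die with faces $1,\dots,n$, let $X$ be the face shown, and let $A=\{2,n-1\}$. Write $t=e^\beta$. For $n=6$, $F$ has the sign of $(1-t)^2(1+t^3)$. For $n=7$, it has the sign of $(1-t)^4(2+3t+2t^2)$. Both events are always decreasing, with $k=1$ and $k=2$ respectively, and neither is an interval event.

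Gaifman and Vasudevan call $A$ *interior* if $x_-<X<x_+$ throughout $A$. They asked whether interior mean events are always decreasing. In fact the presence of such an event does not even imply that some other event is always decreasing.

**Theorem 2.2** *Under the uniform prior on six atoms, there is a random variable that has an interior mean event, but for which the updating is not deceptive.*

*Proof* Let $X$ take the values $-11,-10,-4,2,10,13$, so that $E(X)=0$. The only positive subset sums common to $\{4,10,11\}$ and $\{2,10,13\}$ are 10, 15 and 25, each arising once on each side. So the only non-trivial mean events are the interior event $A=\{X=\pm10\}$ and its complement.

By (2.1) and (2.2), no other event can be always decreasing. The complement of $A$ has $w(x_+)<0$. For $A$ itself, $E(X^2\mid A)=100>85=E(X^2)$, so $F''(0)<0$. Both violate (2.1). ∎

## 3 The threshold for deceptiveness

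From now on, $\Omega=\{1,\dots,n\}$ and the prior is uniform. An invertible affine change of $X$ leaves the family of updates unchanged. Every rational-valued variable is therefore equivalent to a member of

$$\mathcal X(n,M)=\Big\{X\in\{-M,\dots,M\}^n:\ \sum_i X_i=0\Big\}$$

for some positive integer $M$. The number $M$ measures how finely the values are specified.

Given a sequence $M=M(n)$, we say that a property holds for *almost all* $X$ if the proportion of $\mathcal X(n,M)$ having it tends to 1 as $n\to\infty$. The constant variable makes up a vanishing proportion and can be ignored.

**Theorem 3.1** *Fix $\delta>0$, and consider infomin updating of the uniform prior on the expected value of $X\in\mathcal X(n,M)$.*

(i) *If $1\le M\le 2^n n^{-7/8-\delta}$, the updating is deceptive for almost all $X$.*

(ii) *If $M\ge 2^n n^{-7/8+\delta}$, the updating is non-deceptive for almost all $X$.*

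The next theorem shows that neither half follows from Theorem 1.1. Its second part is an analogue of the number partitioning threshold of Borgs et al. (2001).

**Theorem 3.2** *Fix $\delta>0$.*

(i) *If $M\ge n^5$, almost all $X\in\mathcal X(n,M)$ have no non-trivial mean interval event.*

(ii) *If $1\le M\le 2^n n^{-1/2-\delta}$, almost all $X\in\mathcal X(n,M)$ have a non-trivial mean event.*

Thus, from $M=n^5$ up to $2^n n^{-7/8-\delta}$, almost every variable gives deceptive updating without meeting the earlier sufficient condition. From $2^n n^{-7/8+\delta}$ up to $2^n n^{-1/2-\delta}$, almost every variable meets the earlier necessary condition without giving deceptive updating.

Both theorems are proved in Appendix C. The following informal count explains the exponent. A typical event has sum zero with probability about $1/(M\sqrt n)$, so there are about $2^n/(M\sqrt n)$ mean events. Code an event by a sign at each atom. Then $F$ is an exponential sum with random signs, and by (2.1) it must stay positive on both half-lines. On each half-line this has probability about $n^{-3/16}$. The expected number of always decreasing events should therefore be about

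$$\frac{2^n}{M}\,n^{-1/2}\,n^{-3/16}\,n^{-3/16}=\frac{2^n}{M}\,n^{-7/8}.$$

The difficulty is that the positivity requirement is itself rare, and must be met together with an exact arithmetical equation. Nor does a large expectation ensure that a solution exists. We construct suitable events from two halves, match the halves so that the equation nearly holds, and use a small reserve of atoms to make it hold exactly.

## 4 Tossing a die

For the fair $n$-sided die, $X(i)=i$, there are $\lfloor (n-1)/2\rfloor$ non-trivial mean interval events and exponentially many mean events. Theorem 1.1 leaves the number of always decreasing events anywhere between these.

**Theorem 4.1** *For the fair $n$-sided die, the number of always decreasing events is $2^n n^{-15/8+o(1)}$. They form a proportion $n^{-3/8+o(1)}$ of the mean events.*

The proof is in Appendix B. In particular, almost no mean event of a large die is always decreasing, and almost no always decreasing event is an interval event.

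We have not determined the factor $n^{o(1)}$ here, or the corresponding finer behavior at the threshold in Theorem 3.1. Unlike Theorem 2.1, these two results are proved only for the uniform prior.

## Appendix A

This appendix contains the estimates common to Theorems 3.1 and 4.1. Throughout, $n$ is large and

$$L=\log n,\qquad h=\lfloor n/2\rfloor,\qquad m=\lfloor n/100\rfloor,\qquad d_i=i-\tfrac{n+1}2.$$

Auxiliary probabilities are written $\mathbb P$. The letters $c,C$ denote positive constants that may change between occurrences. A quantity is *negligible* if it is $O(n^{-K})$ for every $K$.

Code an event $A$ by $\varepsilon_i=-1$ for $i\in A$ and $\varepsilon_i=1$ otherwise, and let $\bar\varepsilon$ be the average sign. Under the uniform prior on $n$ atoms,

$$w(x)=\frac1{2n}\sum_{i:X_i=x}(\varepsilon_i-\bar\varepsilon),\qquad F(\beta)=\frac1{2n}\sum_i(\varepsilon_i-\bar\varepsilon)e^{\beta X_i}.\tag{A.1}$$

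**The exponent.** Let $B$ be standard Brownian motion. For $s>0$, put

$$\Gamma(s)=\sqrt2\,s^{3/2}\int_0^\infty B(u)e^{-su}\,du=\sqrt{2s}\int_0^\infty e^{-su}\,dB(u).$$

The centered Gaussian process $\Gamma(e^t)$ is stationary, with covariance $\operatorname{sech}((t-t')/2)$. Let $q(T)$ be the probability that it is positive throughout $[0,T]$. We use the known result

$$\lim_{T\to\infty}T^{-1}\log q(T)=-\tfrac3{16}.\tag{A.2}$$

FitzGerald et al. (2022, Sects. 1 and 3.1) prove that a power series with independent standard normal coefficients has no zero in $[-1+2\epsilon,1-2\epsilon]$ with probability asymptotic to a constant times $\epsilon^{3/8}$. Normalized and evaluated at $\tanh(t/2)$, that series has the covariance above. The interval then has length $2\log(1/\epsilon)+o(1)$, which gives (A.2).

**Rows.** Call $z_1\le\dots\le z_n$ *regular* if

$$|z_i-d_i|\le L^2\sqrt{\min(i,n+1-i)}\quad\text{for all }i.$$

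A *row* is a sequence $0=u_1\le\dots\le u_h\le H$ with $|u_i-i|\le3L^2\sqrt i$ and $|H-h|\le3L^2\sqrt n$. A regular sequence has two rows, read inward from its ends:

- the left row, with $u_i=z_i-z_1$ and $H=z_{h+1}-z_1$;
- the right row, with $u_i=z_n-z_{n+1-i}$ and $H=z_n-z_{h+1}$.

Signs are read in the same order as the row to which they belong. Given a row and signs $\varepsilon_1,\dots,\varepsilon_h$, define, for $0\le u\le H$,

$$S_j=\varepsilon_1+\dots+\varepsilon_j,\qquad N(u)=|\{i:u_i\le u\}|,\qquad W(u)=S_{N(u)}.$$

The inequalities defining a row give $|N(u)-u|\le C(L^2\sqrt u+L^4)$.

For independent fair signs we use strong approximation, as Dembo et al. (2002) do. By Komlós et al. (1975, 1976), there is a coupling with

$$\mathbb P\Big(\max_{j\le h}|S_j-B(j)|>C\log h+x\Big)\le Ce^{-cx}\qquad(x>0).$$

Gaussian tail bounds show that, outside an event of negligible probability, $|B(u)-B(v)|\le L(1+|u-v|)^{1/2}$ on $[0,n]$, and $|B(u)|\le u$ for $u\ge n/4$. Hence, outside an event of negligible probability, these bounds hold and, simultaneously for all rows,

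$$|W(u)-B(u)|\le CL^3(1+u^{1/4})\qquad(0\le u\le H).\tag{A.3}$$

Say that signs *pass the test* for a row if

$$\sqrt{2s}\sum_{i\le m}\varepsilon_ie^{-su_i}\ge-L^{-1/2}\quad\text{for all }s\in[L^4/n,\,L^{-20}].$$

The test involves only the first $m$ signs and positions.

**Claim A1**

(a) *Suppose that the values of $X$ form a regular sequence, that $A$ is always decreasing, and that $|\sum_{i\le n}\varepsilon_i|\le L\sqrt n$. Then the signs pass the test in both rows.*

(b) *For any row, independent fair signs pass with probability at most $n^{-3/16+o(1)}$, uniformly in the row.*

*Proof* (a) By symmetry, consider the left row. For $36L^4\le i\le n$, we have $z_i-z_1\ge i/2$. For $s$ in the stated range, $F(-s)>0$ therefore gives

$$\sqrt{2s}\sum_{i\le n}\varepsilon_ie^{-s(z_i-z_1)}>-\sqrt{2s}\,\frac{L}{\sqrt n}\Big(36L^4+\frac2s\Big)\ge-\frac CL.$$

The terms with $i>m$ have negligible total.

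(b) We have

$$s\int_0^HW(u)e^{-su}\,du=\sum_{i\le h}\varepsilon_i(e^{-su_i}-e^{-sH}).$$

In the stated range, this differs negligibly from the sum in the test. Outside the exceptional event, replacing $W$ by $B$ changes $s^{3/2}\int_0^HWe^{-su}du$ by at most $CL^3s^{1/4}\le CL^{-2}$. Extending the integral to infinity then has negligible effect.

So passing implies $\Gamma\ge-\eta$ throughout the range, where $\eta=2L^{-1/2}$. In the variable $t=\log s$, the range has length $T=L-24\log L$. By stationarity we may move it to $[0,T]$.

It remains to remove $\eta$. This is an instance of continuity in the level (compare Li and Shao 2005), which we verify directly. Put $\zeta=2\eta\int_0^T\Gamma(e^t)\,dt$. Then $\operatorname{Cov}(\Gamma(e^t),\zeta)>\eta$ on $[0,T]$, and $\operatorname{Var}\zeta\le C\eta^2T\le C$. Weighting by $e^{\zeta-\operatorname{Var}\zeta/2}$ shifts the process by this covariance. For any fixed $p>1$, Hölder's inequality gives

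$$\mathbb P\Big(\min_{[0,T]}\Gamma(e^t)\ge-\eta\Big)\le\mathbb E\Big[e^{\zeta-\operatorname{Var}\zeta/2};\ \min_{[0,T]}\Gamma(e^t)>0\Big]\le C_p\,q(T)^{1/p}.$$

Apply (A.2) and let $p\downarrow1$. ∎

For the lower bounds, put $\psi(y)=e^y-1-y\ge0$ and $J=\lceil L^{23}\rceil$. Call $\varepsilon_1,\dots,\varepsilon_h$ *good* if:

(G1) $S_h\le-n^{1/5}$;

(G2) $S_j\ge1$ for $1\le j\le J$;

(G3) for every row and every $s\ne0$,

$$\sum_{i\le h}\varepsilon_i\,\psi(s(H-u_i))>n^{1/5}\psi(s(H-\sqrt n)).$$

**Claim A2** *The proportion of good sign sequences is at least $n^{-3/16-o(1)}$.*

*Proof* Let $g(u)=n^{1/5}$ for $u\ge\sqrt n$, and $g(u)=0$ otherwise. Thus $g(u)\le u^{2/5}$. Put

$$\kappa_s(u)=\frac{e^{s(H-u)}-1}{e^{sH}-1},\qquad I(s)=\int_0^H(W(u)-g(u))\,\kappa_s(u)\,du.$$

We have $\psi(s(H-v))=s(e^{sH}-1)\int_v^H\kappa_s(u)\,du$ and $s(e^{sH}-1)>0$. So (G3) says that $I(s)>0$ for every row and every $s\neq0$.

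The function $\kappa_s$ decreases from 1 to 0 on $[0,H]$. Extend it by zero beyond $H$. For $s>0$ and $u,v\geq0$, direct calculation gives

$$\kappa_s(u+v)\le e^{-sv}\kappa_s(u),\qquad 0\le e^{-su}-\kappa_s(u)\le e^{-s(H+u)/2}.\tag{A.4}$$

Let $\mathbb P^*$ be the law of fair signs conditioned on (G1), an event whose probability tends to $1/2$. The paths $(S_j)$ satisfying (G1) are closed under pointwise maxima and minima, so they form a finite distributive lattice. Under the uniform measure on such a lattice, increasing events are positively correlated (Fortuin et al. 1971).

Condition (G2) is increasing in the path. So is the condition that $I(s)>0$ for all rows and all $s$ in a given set. We may therefore treat different ranges of $s$ separately and multiply the $\mathbb P^*$-probabilities. Fix a large $T$.

*Large $s$.* Suppose that (G2) holds and $s\ge L^{-20}$. For $u\le1+L^{22}$, we have $N(u)\le J$ and so $W(u)-g(u)\ge1$. Everywhere, $|W-g|\le n$. By (A.4),

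$$I(s)\ge\kappa_s(1)\big(1-n^2e^{-L^2}\big)>0.$$

The reflection principle gives (G2) probability at least $cJ^{-1/2}$. Given any first $J$ signs, (G1) has probability $1/2+o(1)$. Hence $\mathbb P^*(\mathrm{G2})\ge cJ^{-1/2}$.

*Intermediate $s$.* We divide this range into blocks of fixed logarithmic length; Ghosal and Mukherjee (2024) use a similar division. Consider a block $[a,ae^T]$ with $0<a\le L^{-20}$. By (A.3) and (A.4), outside the exceptional event,

$$\big|\sqrt2\,s^{3/2}I(s)-\Gamma(s)\big|\le\frac{C_T}L+C_T\,e^{-ah/4}\,a^{3/2}\int_0^\infty|B(u)|e^{-au/2}\,du$$

for all rows and all $s$ in the block. By Brownian scaling, the law of $a^{3/2}\int|B(u)|e^{-au/2}du$ does not depend on $a$. So the error tends to zero in probability whenever $n\to\infty$ and $ah\to\infty$.

Also, $0\le\operatorname{Cov}(\Gamma(s),B(h)/\sqrt h)\le\sqrt{2/(ah)}$ on the block. Subtracting from $\Gamma$ its regression on $B(h)$ therefore changes it by an amount tending uniformly to zero in probability, and makes it independent of $B(h)$. The event (G1) differs from $\{B(h)<0\}$ by an event of probability $o(1)$.

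It follows that, along any such sequence, the $\mathbb P^*$-probability that $I>0$ on the block for all rows has lower limit at least $q(T)$. Hence there is a $K=K(T)\ge1$ such that this probability is at least $q(T)/2$ whenever $n\ge K$ and $K/h\le a\le L^{-20}$. At most $L/T+1$ such blocks cover $[K/h,L^{-20}]$.

*Small and negative $s$.* If $s\le K/h$ and $s\ne0$, then

$$\kappa_s(H/2)=\frac1{1+e^{sH/2}}\ge\theta:=\frac1{1+e^K}.$$

Thus, writing $f^+$ and $f^-$ for the positive and negative parts of $f$,

$$I(s)\ge\theta\int_0^{H/2}(W-g)^+-\int_0^H(W-g)^-=\theta\int_0^{h/2}B^+-\int_0^hB^-+o(h^{3/2}).$$

The last equality holds uniformly in the row, outside the exceptional event. Consider the event that the Brownian expression exceeds $h^{3/2}$ and $B(h)<-\sqrt h$. By scaling, its probability does not depend on $h$. That probability is positive, since the event is a non-empty open set of continuous paths starting at zero. So $I>0$ throughout this range, for all rows, with $\mathbb P^*$-probability at least some $c_T>0$.

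Multiplying the three bounds, the proportion of good sequences is at least

$$c_T'\,J^{-1/2}\,(q(T)/2)^{L/T+1}.$$

Take logarithms, divide by $L$, and let $n\to\infty$. Then let $T\to\infty$ and use (A.2). ∎

To *join* two sign sequences of length $h$, assign one to the left row and the other to the right row. If $n$ is odd, give the middle atom the sign $-1$.

**Claim A3** *Let $n$ atoms have regular values $z_1,\dots,z_n$, with signs obtained by joining two good sequences. Adjoin at most $n^{1/5}$ further atoms, with arbitrary signs and with values in $[z_1+\sqrt n,\ z_n-\sqrt n]$. If the resulting event is a mean event for the uniform prior on all the atoms, it is always decreasing.*

*Proof* Write $x_i$ for the values of all the atoms, and put $z_*=z_{h+1}$. By (G1), the overall average sign $\bar\varepsilon$ is negative. For a mean event, both $\sum(\varepsilon_i-\bar\varepsilon)$ and $\sum(\varepsilon_i-\bar\varepsilon)x_i$ vanish. Hence

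$$\sum_i(\varepsilon_i-\bar\varepsilon)e^{\beta(x_i-z_*)}=\sum_i(\varepsilon_i-\bar\varepsilon)\psi(\beta(x_i-z_*))\ge\sum_i\varepsilon_i\psi(\beta(x_i-z_*)).$$

For $\beta\neq0$, the right row contributes the left side of (G3) with $s=\beta$. The left row contributes it with $s=-\beta$. A middle atom contributes zero.

Since $\psi(sy)$ increases with $y\ge0$, the adjoined atoms on either side of $z_*$ subtract at most the right side of the corresponding inequality (G3). So $F(\beta)>0$, by (A.1).

The atoms of least value are the first $N(0)\le J$ atoms of the left row. By (G2), $S_{N(0)}-N(0)\bar\varepsilon>0$, so $w(x_-)>0$. Likewise $w(x_+)>0$. This proves (2.1). ∎

**Claim A4** *Fix $\gamma\geq0$, and let $\mathcal G\subseteq\{-1,1\}^h$ have proportion at least $n^{-\gamma-o(1)}$. Among the joins of ordered pairs from $\mathcal G$:*

(a) *at least $2^nn^{-2\gamma-3/2-o(1)}$ satisfy $\sum_i\varepsilon_id_i=0$;*

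(b) *at least $2^nn^{-2\gamma-1/2-o(1)}$ satisfy $|\sum_i\varepsilon_id_i|\le n$.*

*Proof* Give a sequence of length $h$ the weight $\sum_{i\le h}\varepsilon_i|d_i|$, which lies in $\frac12\mathbb Z$. For a join, $\sum_i\varepsilon_id_i$ is the right weight minus the left weight.

By Hoeffding's inequality, only a negligible proportion of all sequences have weight exceeding $Ln^{3/2}$ in absolute value. Discard them from $\mathcal G$. The remaining weights take at most $CLn^{3/2}$ values, and they lie in at most $CL\sqrt n$ intervals of length $n$. By Cauchy–Schwarz, a set of size $V$ divided into $l$ classes has at least $V^2/l$ ordered pairs within a common class. Apply this to each classification. ∎

## Appendix B

Here we establish Theorem 4.1. After a translation, the values of the die are the $d_i$, which form a regular sequence. A non-empty event is a mean event exactly when $\sum_i\varepsilon_id_i=0$.

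Apply Claim A4(a) to the good sequences, with $\gamma=3/16$. By Claim A3, this gives at least $2^nn^{-15/8-o(1)}$ always decreasing events.

For the upper bound, we use the theorem of Sárközy and Szemerédi (1965): among the subsets of $l$ distinct positive reals, at most $C2^ll^{-3/2}$ have any given sum.

Choose all signs independently and fairly. The event $|\sum\varepsilon_i|>L\sqrt n$ has negligible probability. Outside it, an always decreasing event passes both tests, by Claim A1(a). The tests involve disjoint sets of $m$ signs, so both are passed with probability at most $n^{-3/8+o(1)}$.

At least $n/3$ of the untested indices have $d_i>0$. Given all the other signs, the equation $\sum\varepsilon_id_i=0$ therefore has probability at most $Cn^{-3/2}$. So there are at most $2^nn^{-15/8+o(1)}$ always decreasing events.

Finally, the Sárközy–Szemerédi bound and Claim A4(a) with $\gamma=0$ show that there are $2^nn^{-3/2+o(1)}$ mean events. This gives the stated proportion. ∎

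## Appendix C

It remains to establish Theorems 3.1 and 3.2. Under $\mathbb P_0$, let $X_1,\dots,X_n$ be independent and uniform on $\{-M,\dots,M\}$. Let $\mathbb P$ be this law conditioned on $\sum X_i=0$, that is, the uniform law on $\mathcal X(n,M)$. Write $v^2=M(M+1)/3$ and $p_l(x)=\mathbb P_0(X_1+\dots+X_l=x)$.

With $\varphi$ the standard normal density, the local limit theorem holds uniformly in $M\geq1$:

$$\sup_{x\in\mathbb Z}\Big|v\sqrt l\,p_l(x)-\varphi\big(x/(v\sqrt l)\big)\Big|\to0\qquad(l\to\infty).\tag{C.1}$$

To check the uniformity, let $\chi$ be the characteristic function of $X_1$. For $|t|\le2\pi/(2M+1)$, we have $0\le\chi(t)\le1-2v^2t^2/\pi^2$. On the rest of $[-\pi,\pi]$, we have $|\chi(t)|\le\pi/((2M+1)|t|)$. Thus $|\chi(t)|\le(1+cv^2t^2)^{-1/2}$ on $[-\pi,\pi]$. Since $|X_1|/v\le\sqrt3$, Fourier inversion and dominated convergence give (C.1).

In particular, $p_l\le C/(M\sqrt l)$ for all $l$, and $p_n(0)\ge c/(M\sqrt n)$ for large $n$. Hence, for an event $\mathcal E$ depending on $j<n$ specified coordinates,

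$$\mathbb P(\mathcal E)\le C\sqrt{\frac n{n-j}}\ \mathbb P_0(\mathcal E).\tag{C.2}$$

**Claim C1** *Let $M\ge n/L$ and $n/2\le n'\le n$. Outside an event of negligible $\mathbb P$-probability, the numbers $n'X_i/(2M+1)$, $i\le n'$, form a regular sequence of length $n'$ when sorted.*

*Proof* Under $\mathbb P_0$, for $|y|\le n'/2$, the number of these values that are at most $y$ is binomial with mean $y+n'/2+O(L)$. A failure of regularity at a rank $i\le(n'+1)/2$ requires such a count, with mean $O(i+L^2\sqrt i)$, to deviate by at least $cL^2\sqrt i$. Chernoff's bound gives this probability at most $2e^{-cL^2}$. The other ranks are symmetric.

Omitting one coordinate changes each count by at most 1, so the deviation can be detected from at most $n-1$ coordinates. Apply (C.2) and sum over the ranks. ∎

The next claim is a second moment calculation of the kind used for number partitioning by Borgs et al. (2001).

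**Claim C2** *Fix $K$, let $r\to\infty$ through even integers, and let $M\geq 1$ vary arbitrarily. Let the integer $b$ and the set of integers $\mathcal T$ lie in $[-KM\sqrt r,KM\sqrt r]$. Suppose that*

$$\frac{2^r|\mathcal T|}{Mr}\to\infty.$$

*If $U$ is uniform among the vectors in $\{-M,\dots,M\}^r$ with sum $b$, then, with probability tending to 1, some $r/2$ coordinates of $U$ have their sum in $\mathcal T$.*

*Proof* Constants here may depend on $K$. Put $\tau=v\sqrt r$, and let $Z$ count the sets $D$ of size $r/2$ with $\sum_DU_i\in\mathcal T$. A given $D$ has sum $a\in\mathcal T$ with probability

$$f(a)=\frac{p_{r/2}(a)\,p_{r/2}(b-a)}{p_r(b)}.$$

By (C.1), this lies between $c/\tau$ and $C/\tau$. So $\mathbb EZ\ge c2^r|\mathcal T|/(Mr)\to\infty$.

If $|D\cap D'|=j$ with $0<j<r/2$, the probability that the two sums are $a$ and $a'$ is

$$\frac1{p_r(b)}\sum_xp_j(x)\,p_{r/2-j}(a-x)\,p_{r/2-j}(a'-x)\,p_j(b-a-a'+x).\tag{C.3}$$

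Suppose first that $|j-r/4|\le r^{2/3}$. Each factor in the sum is $O(1/\tau)$ and has bounded sum over $x$. Replacing the factors one at a time by their normal approximations therefore changes the sum by $o(\tau^{-3})$. So does replacing the resulting Riemann sum by an integral.

Thus (C.3) equals, up to $o(\tau^{-2})$, the corresponding conditional density for independent normal variables of variance $v^2$. For those variables, the conditional covariance of the two sums is $v^2(j-r/4)=o(\tau^2)$. Hence (C.3) is $(1+o(1))f(a)f(a')$, uniformly for $a,a'\in\mathcal T$.

For any other $j$ with $0<j<r/2$, bound three factors by $1/(2M+1)$ and sum the fourth. This bounds (C.3) by $Cr^{3/2}f(a)f(a')$. By the hypergeometric tail bound, such pairs form a proportion at most $2e^{-cr^{1/3}}$ of all pairs.

Equal and complementary pairs contribute at most $2\,\mathbb EZ$ to $\mathbb EZ^2$. Altogether $\mathbb EZ^2\le(1+o(1))(\mathbb EZ)^2$, and Chebyshev's inequality applies. ∎

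*Proof of Theorem 3.1(i)* Suppose first that $M<n/L$. Apply (C.2) to the first $h$ coordinates. With probability tending to 1, some of them are zero and some are not. Then $\{X=0\}$ is a non-trivial mean interval event, and the updating is deceptive.

Now let $M\ge n/L$. Put $r=2\lceil L^7\rceil$ and $n'=n-r$. Call the last $r$ atoms the *reserve*, and let $b$ be the sum of their values. Fix $K\ge1$. With probability at least $1-C/K^2-o(1)$, all of the following hold:

1. The first $n'$ values, scaled and sorted as in Claim C1, form a regular sequence $z$.
2. $|b|\le KM\sqrt r$.
3. At most $n4^{n'}/M$ ordered pairs of distinct subsets of the first $n'$ atoms have equal sums.
4. Every value in the reserve has absolute value at most $M(1-n^{-1/3})$.

Property 1 is Claim C1. The others follow from (C.2). For 2, use Chebyshev's inequality. For 3, use Markov's inequality and the bound $1/(2M+1)$ on the $\mathbb P_0$-probability that a given pair has equal sums. Property 4 fails with probability at most $Cr(n^{-1/3}+1/M)$.

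Properties 1–3 depend only on the first $n'$ values. Fix such values, and apply Appendix A with $n'$ in place of $n$. Claims A2 and A4(b) supply at least $2^{n'}n^{-7/8-o(1)}$ joins of good sequences with $|\sum\varepsilon_id_i|\le n'$.

By regularity, $\sum(z_i-d_i)^2\le L^4n^2$. So Hoeffding's inequality gives $|\sum\varepsilon_i(z_i-d_i)|\le nL^3$ for all but a negligible proportion of all sign vectors. Discard the exceptions, and let $\mathcal A$ be the family of events coded by the remaining joins. Then

$$|\mathcal A|\ge2^{n'}n^{-7/8-o(1)}.$$

Undo the scaling and return to the original labels of the atoms. For $A\in\mathcal A$, we have $|\sum_{i\le n'}\varepsilon_iX_i|\le CML^3$. Hence

$$\Big|\sum_{i\in A}X_i\Big|=\frac12\Big|b+\sum_{i\le n'}\varepsilon_iX_i\Big|\le KM\sqrt r.$$

Let $\mathcal T=\{-\sum_{i\in A}X_i:A\in\mathcal A\}$. By Cauchy–Schwarz and property 3,

$$|\mathcal T|\ge\frac{|\mathcal A|^2}{|\mathcal A|+n4^{n'}/M}\ge\frac12\min\big(|\mathcal A|,\,M/n^3\big).$$

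Since $M\le2^nn^{-7/8-\delta}$, it follows that

$$\frac{2^r|\mathcal T|}{Mr}\ge\frac1{2r}\min\big(n^{\delta-o(1)},\,2^r/n^3\big)\to\infty,$$

uniformly in the values we fixed.

Given those values, the reserve is uniform subject to having sum $b$. By Claim C2, with conditional probability tending to 1, there are an $A\in\mathcal A$ and a subset $D$ of the reserve such that $A\cup D$ has sum zero. This is a mean event.

If property 4 also holds, the scaled values in the reserve lie in $[z_1+\sqrt{n'},\,z_{n'}-\sqrt{n'}]$. Since $r\le(n')^{1/5}$, Claim A3 shows that $A\cup D$ is always decreasing. The updating is therefore deceptive with probability at least $1-C/K^2-o(1)$. Let $K\to\infty$. ∎

*Proof of Theorem 3.1(ii)* Call $X$ regular if it satisfies the conclusion of Claim C1 with $n'=n$. Almost all $X$ are regular. Under $\mathbb P_0$, choose independent fair signs, independently of $X$, and let $A$ be the event they code. Let $\mathcal E$ be the event that $X$ is regular, $\sum X_i=0$, and $A$ is always decreasing. Then

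$$\mathbb P(X\text{ is regular and the updating is deceptive})\le\frac{2^n\,\mathbb P_0(\mathcal E)}{p_n(0)}.\tag{C.4}$$

On $\mathcal E$, both $A$ and its complement are non-empty and have sum zero. For a fixed non-trivial $A$, these two equations have probability at most $(2M+1)^{-2}$. So the sign vectors with $|\sum\varepsilon_i|>L\sqrt n$ contribute a negligible multiple of $M^{-2}$ to $\mathbb P_0(\mathcal E)$.

Call a coordinate *outer* if $|X_i|>0.9M$. For regular $X$, there are at most $n/4$ outer coordinates, and they include the $m$ smallest and the $m$ largest, with ties broken by index. Reveal all the signs, the set of outer coordinates, and their values. Let $\mathcal O$ be the event that:

- $|\sum\varepsilon_i|\le L\sqrt n$;
- the revealed coordinates and values are those of some regular $X$;
- the signs of the $m$ smallest and of the $m$ largest coordinates pass their tests.

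The revealed data determine whether $\mathcal O$ holds. By Claim A1(a), the remaining part of $\mathcal E$ lies in $\mathcal O$. Given $X$, the two tests involve independent signs, so Claim A1(b) gives $\mathbb P_0(\mathcal O)\le n^{-3/8+o(1)}$.

Given the revealed data, the other values are independent and uniform on the integers of absolute value at most $0.9M$. On $\mathcal O$, at least $n/5$ of them lie in $A$, and at least $n/5$ in its complement. The two sums are conditionally independent, and each vanishes with conditional probability at most $C/(M\sqrt n)$. Therefore

$$\mathbb P_0(\mathcal E)\le n^{-11/8+o(1)}M^{-2}.$$

The right side of (C.4) is thus at most $2^nn^{-7/8+o(1)}/M\le n^{-\delta+o(1)}$. ∎

*Proof of Theorem 3.2* (i) Suppose that $A$ is a non-trivial mean interval event, and choose $i\in A$ and $j\notin A$. There are fewer than $n^2$ choices of $(i,j)$. Given the other $n-2$ values, there are at most $n^2$ possibilities for $A\setminus\{i\}$. For each of these, the equations $\sum_AX=\sum_\Omega X=0$ determine $X_i$ and $X_j$. The $\mathbb P$-probability that such an event exists is therefore at most

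$$\frac{n^4(2M+1)^{-2}}{p_n(0)}\le\frac{Cn^{9/2}}M\to0.$$

(ii) Repeat the proof of Theorem 3.1(i), using all sign sequences in place of the good ones. Claim A4(b) with $\gamma=0$ gives $|\mathcal A|\ge2^{n'}n^{-1/2-o(1)}$. This suffices for Claim C2 when $M\le2^nn^{-1/2-\delta}$. The resulting mean event $A\cup D$ is non-trivial, because $D$ contains exactly half of the reserve. ∎
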